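\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A reversed bias-variance trade-off in normalized shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
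\maketitle

\begin{abstract}
We compute the test error of a shallow neural network with $N$ hidden units and normalization $1/N^{\gamma}$, both of whose layers are trained by gradient flow until the training error vanishes. The data are $M$ samples of the Gaussian phase retrieval model in dimension $d$, with $d^{5/3}\ll M\ll d^2$, so that the network has to learn features in order to generalize. On a polynomial range of widths and normalizations we obtain an asymptotic expansion of the trained network with exact constants. The test error is the sum of a variance of order $N^{1-2\gamma}$, a bias of order $(N^{1-\gamma}d\log d/M)^2$ and a second bias of order $N^{2\gamma-2}$. Hence there is a bias-variance trade-off in the width, and it is opposite to the classical one: adding hidden units lowers the variance and raises the bias. For every $\gamma\in(1/2,3/4)$ the two balance at $N\approx(M/d)^2$, where the test error is $(d/M)^{4\gamma-2+o(1)}$. At this width the test error improves with $\gamma$ up to $\gamma=3/4$ and deteriorates just beyond it, so that moving toward the mean field normalization does not always help.
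\end{abstract}

\section{Introduction}\label{S:Intro}

A shallow neural network is a sum over hidden units, and before training one has to decide what to divide this sum by. With $N$ units the standard choices belong to the family
\begin{equation}\label{Eq:NN}
g(x;\theta)=\frac{1}{N^{\gamma}}\sum_{i=1}^N c^i\sigma(w^i\cdot x),\qquad \theta=(c^i,w^i)_{i\le N}\in(\R\times\R^d)^N .
\end{equation}
The choice $\gamma=1/2$ leads to the neural tangent kernel \cite{NTK,Lazy}, and $\gamma=1$ leads to the mean field limit \cite{CB,MMN,SS}.

Yu and Spiliopoulos \cite{YS} studied the values in between. For a fixed training set they expanded the output in powers of $N^{-(1-\gamma)}$, up to a Gaussian term of size $N^{1/2-\gamma}$ inherited from the initialization. They concluded that, to leading order, width brings no trade-off between bias and variance. They also observed in experiments that test accuracy improves monotonically as $\gamma$ approaches $1$. Their theorems describe the output on the training inputs, in a limit where the network is a small perturbation of a kernel method. They do not determine the test error on a problem where features have to be learned. For such a problem we ask:
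\begin{enumerate}
\item What is the test error of the fully trained network, as a function of $N$, $\gamma$ and the sample size?
\item Is there a bias-variance trade-off in $N$?
\item Does the test error always improve as $\gamma$ increases?
\end{enumerate}

We answer these questions for phase retrieval, a standard benchmark for feature learning. The data are
\[
x_j\sim N(0,I_d)\ \text{ i.i.d.},\qquad y_j=f_*(x_j)=(u\cdot x_j)^2,\qquad j=1,\dots,M,
\]
where $u$ is an unknown unit vector. We fit an intercept by least squares and train all other parameters simultaneously by gradient flow:
\begin{equation}\label{Eq:GF}
\mathcal{L}(\theta)=\min_{b\in\R}\frac1{2M}\sum_{j=1}^M\big(y_j-g(x_j;\theta)-b\big)^2,\qquad
\frac{d\theta_t}{dt}=-N^{2\gamma-1}\nabla\mathcal{L}(\theta_t).
\end{equation}
This is the time scale of \cite{YS}, which corresponds to $Nt$ steps with learning rate $N^{2\gamma-2}$. Let $h_t$ be $g(\cdot\,;\theta_t)$ plus the minimizing intercept. The test error is $\CE_t=\norm{h_t-f_*}_2^2$, where $\norm{\cdot}_2$ is the $L^2$ norm of $N(0,I_d)$.

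Our main result is that the flow converges to an interpolating network and that, for explicit constants $K_0,K_1,K_2$ depending only on $\sigma$,
\begin{equation}\label{Eq:Formula}
\CE_\infty\sim\underbrace{K_0N^{1-2\gamma}}_{\text{variance}}
+\underbrace{K_1\Big(\frac{dN^{1-\gamma}}{M}\log(dN^{\gamma-1})\Big)^2}_{\text{memorization bias}}
+\underbrace{K_2N^{2\gamma-2}}_{\text{distortion bias}} .
\end{equation}
The range of validity is given in Assumption \ref{A2}.

Each term has a simple origin. The first is the initial output, which training cancels at the training points but not elsewhere. The second comes from a race. The network can fit its residual by memorizing individual training points, at a rate of order $d/M$, whereas the feature $u$ needs a time of order $N^{1-\gamma}\log d$ to emerge. The part of the signal that has been memorized by then no longer appears in the training error, and it is never learned. The third term arises because weights that have moved far enough to represent $f_*$ also produce a spurious quartic component. This component is larger when $\gamma$ is larger.

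The memorization bias grows with $N$ while the variance decays, so the answer to the second question is yes. The distortion bias grows with $\gamma$, so the answer to the third is no.

The decay of variance with width was documented in \cite{Neal,Geiger}, and its interplay with the strength of feature learning in \cite{Disentangle,Onset}. Rigorous analyses of feature learning from a finite sample have largely concerned layer-wise training \cite{Ba,DLS} or upper bounds for quadratic models with small initialization \cite{StSo}. To our knowledge, an exact asymptotic test error such as \eqref{Eq:Formula} has not been proved before for a finite-width network with a general smooth activation, trained to convergence outside the kernel regime.

Section \ref{S:Main} contains the assumptions and results. Section \ref{S:Compare} compares them with earlier work, Section \ref{S:Discuss} discusses their meaning and limits, and Section \ref{S:Concl} concludes. The proofs are in the appendix. Appendix \ref{App:Conc} collects concentration estimates, Appendix \ref{App:Ref} constructs an approximate solution, Appendix \ref{App:Stab} shows that the flow follows it for all time, and Appendix \ref{App:Rest} proves the remaining statements.

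\section{Assumptions, notation and main results}\label{S:Main}

Let $G\sim N(0,1)$ and set
\[
\sigma_k=\E\,\sigma^{(k)}(G),\qquad \kappa_0=\Var\sigma(G),\qquad \kappa=\E\,\sigma'(G)^2 .
\]

\begin{assumption}\label{A1}
\begin{enumerate}
\item The activation $\sigma$ is even, bounded, has bounded derivatives of all orders, and $\sigma_2\sigma_4\neq0$.
\item The initial weights $c_0^i$ are uniform on $\{\pm1\}$ and the $w_0^i$ are uniform on the unit sphere of $\R^d$. They are independent of each other and of the data.
\end{enumerate}
\end{assumption}

Examples are $\sigma(s)=\cos s$ and $\sigma(s)=e^{-s^2/2}$. We fix $\gamma\in(1/2,1)$ and let $d\to\infty$ with
\[
M=d^{1+\beta+o(1)},\qquad N=d^{\nu+o(1)},\qquad \alpha:=\nu(1-\gamma),
\]
where $\beta\in(0,1)$ and $\nu>0$ are fixed.

\begin{assumption}\label{A2}
We have $\beta>2/3$, the number $\mm=\min\{1-\beta,\ \beta-\alpha,\ \alpha+\beta-1\}$ is positive, and
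\[
\max\{\beta-\nu/2,\ \beta-2\alpha\}\le\mathfrak{c}\,\mm ,
\]
where $\mathfrak{c}>0$ is an absolute constant fixed in Appendix \ref{App:Conc}.
\end{assumption}

Assumption \ref{A2} holds on an open set of exponents containing the region
\[
2/3<\beta<1,\qquad \nu\ge2\beta,\qquad \beta/2\le\alpha<\beta .
\]
Write $z=u\cdot x$, $H_2=z^2-1$ and $H_4=z^4-6z^2+3$. The centered initial output is
\[
g_0^\circ(x)=N^{-\gamma}\sum_{i}c_0^i\big(\sigma(w_0^i\cdot x)-\sigma_0\big).
\]
Let $t_*=M\log^2d/(\kappa d)$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, its probability is at least $1-d^{-D}$ for large $d$.

\begin{theorem}\label{T:Main}
Under Assumptions \ref{A1} and \ref{A2} there are deterministic numbers
\[
b_2=(1+o(1))\frac{\kappa}{4|\sigma_2|}\frac{dN^{1-\gamma}}{M}\log(dN^{\gamma-1}),\qquad
b_4=(1+o(1))\frac{\sigma_4}{\sigma_2|\sigma_2|}N^{\gamma-1}
\]
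such that the following holds w.o.p. The flow \eqref{Eq:GF} converges as $t\to\infty$ to a point with zero training loss, and
\begin{equation}\label{Eq:Expansion}
\sup_{t_*\le t\le\infty}\big\|h_t-\big(f_*+g_0^\circ-b_2H_2+b_4H_4\big)\big\|_2\le d^{-\mm/4}\,b_2 .
\end{equation}
\end{theorem}

Define
\[
\mathsf V=\kappa_0N^{1-2\gamma},\qquad
\mathsf B=\frac{\kappa^2}{8\sigma_2^2}\Big(\frac{dN^{1-\gamma}}{M}\log(dN^{\gamma-1})\Big)^2+\frac{24\sigma_4^2}{\sigma_2^4}N^{2\gamma-2}.
\]

\begin{corollary}\label{C:Risk}
Under the same assumptions, w.o.p.\ $\CE_t=(1+o(1))(\mathsf V+\mathsf B)$ uniformly in $t\in[t_*,\infty]$. Moreover, with expectations over the data and the initialization,
\[
\norm{\E h_{t_*}-f_*}_2^2=\mathsf B+o(\mathsf V+\mathsf B),\qquad
\E\norm{h_{t_*}-\E h_{t_*}}_2^2=\mathsf V+o(\mathsf V+\mathsf B).
\]
\end{corollary}

The time $t_*$ does not depend on $N$ or $\gamma$. At this time we can also treat much narrower and much wider networks.

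\begin{proposition}\label{P:Lower}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item If $\alpha>\beta/2$, then w.o.p.\ $\CE_{t_*}\ge C^{-1}N^{1-2\gamma}$, where $C$ depends only on $\sigma$ and $\nu$.
\item If $\alpha>\beta$, then w.o.p.\ $\CE_{t_*}\ge2-o(1)$. The best constant predictor has test error $2$.
\end{enumerate}
\end{proposition}

We can now compare widths and normalizations. The following statements hold w.o.p.

\begin{corollary}[Choice of width]\label{C:Width}
Let Assumption \ref{A1} hold, $\beta\in(2/3,1)$ and $\gamma\in(1/2,3/4)$. If $\nu=2\beta$, then
\[
\CE_t=(d/M)^{4\gamma-2+o(1)}\qquad\text{for all }t\in[t_*,\infty].
\]
For every other $\nu$ with $\alpha>\beta/2$ and $\alpha\ne\beta$, the error $\CE_{t_*}$ is larger by a positive power of $d$. Among widths with $\nu=2\beta$, the test error is asymptotically smallest for
\[
N\sim\frac{4(2\gamma-1)\kappa_0\sigma_2^2}{(1-\gamma)\kappa^2}\Big(\frac{M}{(1-\alpha)\,d\log d}\Big)^2 .
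\]
\end{corollary}

\begin{corollary}[Choice of normalization]\label{C:Gamma}
Let Assumption \ref{A1} hold, $\beta\in(2/3,1)$ and $\nu\ge2\beta$. Put $\gamma_*=1-\beta/(2\nu)$. There is $\gamma^+>\gamma_*$ such that
\[
\CE_\infty=\begin{cases}
d^{-2\beta+2\nu(1-\gamma)+o(1)},& 1-\beta/\nu<\gamma\le\gamma_*,\\
d^{-2\nu(1-\gamma)+o(1)},& \gamma_*\le\gamma<\gamma^+ .
\end{cases}
\]
Thus the test error decreases in $\gamma$ up to $\gamma_*$, where it equals $(d/M)^{1+o(1)}$, and then increases. For $\nu=2\beta$ the turning point is $\gamma_*=3/4$.
\end{corollary}

\section{Comparisons to earlier results}\label{S:Compare}

\subsection{A fixed training set}

The term $g_0^\circ$ in \eqref{Eq:Expansion} is the counterpart of the Gaussian term in \cite{YS}. On the training inputs that term decays in time, whereas here it survives at test points with its full initial size. Neither bias appears in the expansion of \cite{YS}. In terms of their small parameter $\eps=N^{\gamma-1}$, the coefficient $b_2$ is proportional to $\eps^{-1}\log(\eps d)$. The coefficient $b_4$ is of first order in $\eps$, although their first-order correction vanishes for symmetric outer weights.

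\subsection{The kernel regime}

With $d\ll M\ll d^2$ isotropic samples, rotation invariant kernel methods learn only the affine part of the target \cite{GMMM}. The nonlinear part of the kernel memorizes training points and acts as a ridge penalty \cite{LR,MZ}. Our memorization bias is the trace that this ridge leaves on a network that does learn features. Lemma \ref{L:Gram} is a version of the kernel matrix estimate of Montanari and Zhong \cite{MZ}. Woodworth et al.\ \cite{Woodworth} showed that in matrix factorization the width controls the passage between the kernel and rich regimes.

\subsection{Feature learning}

Montanari and Urbani \cite{MU} and Martin, Biroli and Bach \cite{MBB} study gradient flow on finite samples through dynamical mean field theory. The former predict that features are learned and data are memorized on separate time scales, and that under lazy initialization the initial output persists in the test error. Montanari and Wang \cite{MW} prove a sharp threshold for an informative descent direction in the Hessian, and leave the later dynamics open. Girardin et al.\ \cite{Girardin} study optimal widths for regularized quadratic networks. Yeom, Ha and Lee \cite{Yeom} find an optimal intermediate strength of feature learning in classification. Zhou and Ge \cite{ZG} analyze a parametrization of sparse linear regression in which one component learns the signal and another memorizes. In our setting the same neurons do both.

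Three ideas in the proof have known sources. The stability estimate separates a single-neuron Hessian from a dissipative interaction, as in \cite{GWB}. The control of individual samples uses leave-one-out trajectories, as in \cite{CCFM}. Lemma \ref{L:Sample}(c) uses the sampling argument of \cite{SFBL}.

\section{Further discussion of the results}\label{S:Discuss}

\begin{itemize}
\item The memorization bias is not an optimization error. Theorem \ref{T:Main} includes $t=\infty$, so longer training does not remove it.
\item At the best width, the exponent $4\gamma-2$ ranks the normalizations. It tends to $0$ as $\gamma\downarrow1/2$ and reaches $1$ at $\gamma=3/4$. On this range our results agree with the monotone improvement observed in \cite{YS}.
\item At $N=(M/d)^2$ and $\gamma=3/4$, all three terms of \eqref{Eq:Formula} equal $d/M$ up to logarithmic factors.
\item The biases depend on $(N,\gamma)$ only through $\eps=N^{\gamma-1}$, while the variance is $\kappa_0/(\eps^2N)$. So a wider network is not worse if $\gamma$ is raised with $N$ so as to keep $\eps$ fixed.
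\item We treat one target, noiseless labels, even activations and gradient flow. Corollary \ref{C:Gamma} shows that $\gamma_*$ is a strict local optimum. It does not compare $\gamma_*$ with $\gamma=1$, where the network may have time to learn to cancel its quartic component.
\end{itemize}

\section{Conclusions}\label{S:Conclusions}

We have found the leading terms of the test error of a fully trained normalized network, on a problem that requires feature learning. Width reduces the variance, but it also delays feature learning and so lets more of the signal be memorized. A larger $\gamma$ shortens this delay but distorts the learned function. These effects balance at a finite width and at a normalization strictly between the two classical ones.

\appendix

\section{Notation and concentration estimates}\label{App:Conc}

Assumptions \ref{A1} and \ref{A2} hold throughout Appendices \ref{App:Conc}--\ref{App:Stab}. Replacing $(\sigma,c)$ by $(-\sigma,-c)$ if necessary, we assume $\sigma_2>0$. Constants $C$ do not depend on $d$, and $L=\log d$.

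\subsection{The flow and its scales}

Let $\Av$ be the average over $i\le N$. We often omit the index $i$. For $V=(V_c^i,V_w^i)_{i\le N}$ put
\[
\norm V^2=\Av|V^i|^2,\qquad \norm V_\infty=\max_i|V^i|,\qquad \norm V_X^2=\max_j\Av(V^i_w\cdot x_j)^2 .
\]
For functions, $\ip{\cdot,\cdot}$ is the Gaussian inner product and $\ip{f,f'}_M=M^{-1}\sum_jf(x_j)f'(x_j)$. Let $\Pi f=f-\ip{f,1}_M$ and
\[
\norm f_\circ=\inf_{k\in\R}\big(\norm{f-k}_2+\norm{f-k}_M\big).
\]
Put $\eps=N^{\gamma-1}$, so that $g(\theta)=\eps^{-1}\Av[c\,\sigma(w\cdot x)]$, and let $g_0=g(\theta_0)$. Define
\begin{gather*}
J(\theta)V=\Av\big[V_c\,\sigma(w\cdot x)+c\,\sigma'(w\cdot x)\,V_w\cdot x\big],\\
\Psi_f(c,w)=c\ip{f,\sigma(w\cdot x)},\qquad \hat\Psi_f(c,w)=c\ip{f,\sigma(w\cdot x)}_M .
\end{gather*}
Adjoints and operator norms refer to $\norm\cdot$ and $\norm\cdot_M$, so $(J(\theta)^*f)^i=\nabla\hat\Psi_f(\theta^i)$. In the time $\tau=\eps t$, which we use from now on, the flow reads
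\begin{equation}\label{Eq:Flow}
\dot\theta=J(\theta)^*r,\qquad r=\Pi(f_*-g(\theta)),\qquad \frac{d}{d\tau}\norm r_M^2=-\frac2\eps\norm{\dot\theta}^2 .
\end{equation}
In particular it exists for all time, and
\begin{equation}\label{Eq:Apriori}
\norm{\theta_\tau-\theta_{\tau'}}\le\norm{r_0}_M\sqrt{\eps|\tau-\tau'|}.
\end{equation}

We use the scales
\begin{gather*}
\zeta=d^{-1/2},\quad \lambda=\sqrt{d/M},\quad \omega=\zeta/\lambda,\quad \lambda_1=\lambda/\omega,\quad T=\frac{\eps}{\kappa\lambda^2},\quad A_*=\sqrt{\eps d},\quad \varsigma=N^{1/2-\gamma},\\
\varpi=\omega+T^{-1/2}+A_*\lambda,\qquad \eta=\varpi^{1/2},\qquad \Lambda=1+T(\varsigma+\eps).
\end{gather*}
By Assumption \ref{A2}, $\varpi=d^{-\mm/2+o(1)}$ and $\Lambda\le d^{\mathfrak c\mm+o(1)}$.

Write $X\prec Y$ if, for every $\iota>0$, $|X|\le d^\iota Y$ w.o.p. Write $X\lesssim Y$ or $X=O(Y)$ if $X\prec\Lambda^KY$ for an absolute constant $K$. Finitely many exponents $K$ occur, and we take $\mathfrak c$ so small that $\Lambda^K\le d^{\mm/8}$ for all of them. Then $X\lesssim\eta$ implies $X=o(1)$, and $X\lesssim\varpi$ implies $|X|\le\min(\eta/2,d^{-\mm/4})$ w.o.p. For large $d$ the definitions give
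\begin{equation}\label{Eq:Scales}
\begin{gathered}
\varsigma+\eps\lesssim1/T,\qquad \eps\lesssim\lambda,\qquad \sqrt{d/N}\lesssim\lambda_1,\qquad \zeta\le\lambda\le\lambda_1\le\omega,\qquad\lambda\le\sqrt\eps\le\omega,\\
\sqrt\eps\,\lambda\le\zeta\lesssim\omega/T,\qquad A_*(\lambda+\omega/T)\lesssim\varpi,\qquad \lambda_1\sqrt\eps\le\varpi\lambda .
\end{gathered}
\end{equation}
The inequality $\lambda_1\le\omega$ is where $\beta>2/3$ is used.

All bounds are uniform in the indices and in time. Uniformity in time follows from a union bound over a grid of polynomial size, because the quantities involved are H\"older continuous with polynomially bounded constants.

Besides the Hoeffding, Bernstein, Poincar\'e and Gaussian concentration inequalities, we use the matrix Bernstein and Chernoff inequalities \cite{Tropp} in the following form. Let $X_j$ be independent matrices of polynomially bounded dimension with $\norm{X_j}\le R$. Then
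\[
\Big\|\sum_j(X_j-\E X_j)\Big\|\prec R+\Big\|\sum_j\E X_jX_j^\top\Big\|^{1/2}+\Big\|\sum_j\E X_j^\top X_j\Big\|^{1/2}.
\]
If the $X_j$ are positive semidefinite, then $\norm{\sum X_j}\prec R+\norm{\sum\E X_j}$. We apply both after truncation. Since $N\ge d$, w.o.p.
\begin{equation}\label{Eq:Init}
\norm{\Av\, w_0w_0^\top}\le C\zeta^2,\qquad |u\cdot w_0^i|\le L\zeta,\qquad |w_0^i\cdot w_0^{i'}|\le L\zeta\quad(i\ne i').
\end{equation}

\subsection{Estimates for the sample}

An \emph{atom} is a function $\chi(w\cdot x)p(x)p'(x)$, where $\chi\in\{1,\sigma,\sigma',\sigma''\}$, $|w|\le2$, and each of $p,p'$ is either $1$ or $v\cdot x$ for some $|v|\le1$. It is \emph{flat} if $|p(x_j)|\le L$ for all $j$. A function $f$ is \emph{tame} if it is independent of the sample and $\norm f_{L^p}\prec1$ for every fixed $p$. The functions $H_2$, $H_4$ and, by Hoeffding's inequality, $g_0^\circ/\varsigma$ are tame and have mean zero.

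\begin{lemma}\label{L:Sample}
\begin{enumerate}
\item[(a)] W.o.p.\ $|x_j|\le2\sqrt d$ and $|u\cdot x_j|\le L$ for all $j$, and for all $|v|\le1$,
\[
\norm{v\cdot x}_M\le2,\qquad \norm{(v\cdot x)1_{\{|v\cdot x|>L\}}}_M\le C\lambda .
\]
\item[(b)] If $f$ is tame, then $\ip{f,\phi}_M-\ip{f,\phi}\prec\lambda$ uniformly over atoms $\phi$. In particular $\norm{\nabla^2(\hat\Psi_f-\Psi_f)}\prec\lambda$ uniformly on $\{|c|,|w|\le2\}$.
\item[(c)] We have $\norm f_M\prec\norm f_2+\lambda$, uniformly over all signed mixtures $f$ of flat atoms with total mass at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only the last claim is not standard. By the norm bound for Gaussian matrices and a union bound, w.o.p.\ $\sum_{j\in I}(v\cdot x_j)^2\le C(d+|I|\log d)$ for all sets $I$ and all $|v|\le1$. For $I=\{j:|v\cdot x_j|>L\}$ the sum is at least $|I|\log^2d$. It is therefore at most $2Cd$.

(b) Clip $p$ and $p'$ at $\pm L$ and multiply the atom by $1_{\{|x|\le2\sqrt d\}}$. In $L^2$ this changes it by less than any power of $1/d$. By (a), it changes it by at most $C\lambda^2$ in the empirical $L^1$ norm. Clipped atoms are bounded by $CL^2$ and have a $d^{-2}$-net of size $e^{Cd\log d}$ in the supremum norm. Truncate $f$ at $d^\iota$ and apply Hoeffding's inequality on the net.

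(c) By (a), clipping changes a flat atom by at most $CL\lambda$ in $\norm\cdot_M$. At the cost of logarithmic factors, we may thus assume that $f=\int\phi\,\pi(d\phi)$, where $\pi$ is a probability measure on a fixed set of $e^{Cd\log d}$ functions bounded by one.

Fix a dyadic $s\in[\lambda,1]$ and average $k=\lceil Cs^{-2}\log d\rceil$ independent draws from $\pi$. By Hoeffding's inequality, some realization $f_s$ is within $s/4$ of $f$ at all sample points and outside a set of Gaussian measure $1/M$. There are at most $e^{Ckd\log d}$ possible averages. Let $P_M$ and $P$ be the empirical and Gaussian measures. By the Chernoff bound, w.o.p.\ every such average satisfies
\[
P_M(|f_s|>s/2)\le2P(|f_s|>s/2)+Ckd\log d/M .
\]
Hence $P_M(|f|>s)\le2P(|f|>s/4)+Cs^{-2}\lambda^2L^2$. Multiply by $s^2$ and sum over $s$.
\end{proof}

Applying (b) with $f=z^2$ and with $f=z$ shows that w.o.p., for all $e\in\R^d$,
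\begin{equation}\label{Eq:Tangent}
|e|/2\le\norm{\Pi(z\,e\cdot x)}_M\le\norm{z\,e\cdot x}_M\le2|e| .
\end{equation}

\subsection{Estimates at initialization}

Let $E_i$ be the orthogonal projection in $L^2$ that integrates out the coordinate $w_0^i\cdot x$.

\begin{lemma}\label{L:Avg}
On the event \eqref{Eq:Init}, any functions $\phi_i$ with square integrable gradients satisfy
\[
\norm{\Av(\phi_i-E_i\phi_i)}_2^2\le C\zeta^2\Av\norm{\nabla\phi_i}_2^2 .
\]
\end{lemma}

\begin{proof}
Let $P_k$ be the projection onto Hermite degree $k$. It commutes with $E_i$. If $f=P_kf$, then the Poincar\'e inequality gives
\[
\Av\norm{f-E_if}_2^2\le\Av\norm{w_0^i\cdot\nabla f}_2^2\le C\zeta^2k\norm f_2^2 .
\]
By duality, $\norm{P_k\Av(\phi_i-E_i\phi_i)}_2^2\le C\zeta^2k\Av\norm{P_k\phi_i}_2^2$. Sum over $k$.
\end{proof}

Let $J_0=J(\theta_0)$ and $\Phi V=J_0V-\ip{J_0V,1}$. Since $\sigma'$ is odd, $E_i$ maps the $i$-th summand of $J_0V$ to a constant. Therefore
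\begin{equation}\label{Eq:PhiL2}
\norm{\Phi V}_2\le C\zeta\norm V .
\end{equation}
On the sample, $\Phi$ is much larger. This is the mechanism of memorization.

\begin{lemma}\label{L:Gram}
We have $\norm{\Phi\Phi^*-\kappa\lambda^2I}\prec\lambda\zeta$.
\end{lemma}

\begin{proof}
The matrix $\Gamma=M\Phi\Phi^*$ is the Gram matrix of the centered features. Its entries are
\[
(x_j\cdot x_l)\Av[\sigma'(w_0\cdot x_j)\sigma'(w_0\cdot x_l)]
\]
up to an error $\prec1$. By \eqref{Eq:Init}, the average is a $C\zeta$-Lipschitz function of $x_l$. Its mean over $x_l$ is $0$ if $l\ne j$ and $\kappa$ if $l=j$. So $\Gamma_{jl}\prec1$ for $l\neq j$, and $\Gamma_{jj}-\kappa d\prec\sqrt d$.

Let $I,I'$ be disjoint sets of samples. Condition on $\theta_0$ and on the samples in $I$. The columns of $\Gamma_{II'}$ are then independent and have squared length $\prec M$. By \eqref{Eq:PhiL2}, their second moment matrix is at most $C\zeta^2\Gamma_{II}$. The matrix Chernoff inequality gives $\norm{\Gamma_{II'}}^2\prec M+M\zeta^2\norm\Gamma$.

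By repeated bisection, the off-diagonal part $\Gamma'$ is a sum of at most $C\log M$ block diagonal matrices, each block being built from one such $\Gamma_{II'}$ and its transpose. Thus $\norm{\Gamma'}^2\prec M+M\norm{\Gamma'}/d$. As $M\le d^2$, we get $\norm{\Gamma'}\prec\sqrt M$. Finally $M^{-1/2}=\lambda\zeta$.
\end{proof}

Define $Z[f]^i=\nabla(\hat\Psi_f-\Psi_f)(\theta_0^i)$. This is the displacement that memorizes $f$.

\begin{lemma}\label{L:Z}
Let $f$ be tame with mean zero, and let $Z=Z[f]$. Then:
\begin{enumerate}
\item[(a)] $|Z^i|+|Z^i_w\cdot x_j|\prec\lambda$ and $|Z_c^i|+|Z_w^i\cdot u|+|Z^i_w\cdot w_0^i|\prec\lambda\zeta$;
\item[(b)] $|\Av[k_iZ_w^i]|\prec\lambda\zeta(\Av k_i^2)^{1/2}$ uniformly in $k\in\R^N$;
\item[(c)] $\norm{\Phi Z-\kappa\lambda^2f}_M+\norm{\Phi Z}_2\prec\lambda\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\theta_0$ and $f$.

(a) The component of $Z^i$ along a fixed unit vector is a centered empirical mean, so it is $\prec M^{-1/2}$. In $Z_w^i\cdot x_j$ the $j$-th sample contributes $\prec d/M\le\lambda$, and the other samples are independent of $x_j$.

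(b) The matrix with rows $N^{-1/2}Z_w^i$ is the centered empirical mean of $X=N^{-1/2}f(x)\psi(x)x^\top$, where $\psi_i=c_0^i\sigma'(w_0^i\cdot x)$. The Poincar\'e inequality and \eqref{Eq:Init} give $\norm{\E\psi\psi^\top}\le CN\zeta^2$. After truncation, $\norm X\prec\sqrt d$ and $\norm{\E XX^\top}+\norm{\E X^\top X}\prec1$. Apply the matrix Bernstein inequality.

(c) By \eqref{Eq:PhiL2} and duality, $\Av|\nabla\Psi_f(\theta_0^i)|^2\le C\zeta^2\norm f_2^2$. Also $\ip{f,1}_M\prec\lambda\zeta$. Hence $\norm{Z-\Phi^*f}\prec\zeta$. Now use Lemma \ref{L:Gram}, part (a) and \eqref{Eq:PhiL2}.
\end{proof}

\begin{lemma}\label{L:g0}
We have $|\nabla\Psi_{g_0^\circ}(\theta_0^i)|\prec\varsigma\zeta$, and $\norm{\nabla^2\Psi_{g_0^\circ}}\lesssim\varsigma\lambda_1$ uniformly on $\{|c|,|w|\le2\}$.
\end{lemma}

\begin{proof}
Condition on the vectors $w_0^i$. For $i'\ne i$, neuron $i'$ of $g_0^\circ$ contributes to $\nabla\Psi_{g_0^\circ}(\theta_0^i)$ a vector of length at most $CN^{-\gamma}|w_0^i\cdot w_0^{i'}|$ with a random sign. Neuron $i$ contributes at most $CN^{-\gamma}$. Hoeffding's inequality for vectors gives the first claim.

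Since $\sigma$ is even, $g_0^\circ$ has a part of Hermite degree two and a part of degree at least four. The first is $\frac{\sigma_2}2(x^\top Qx-\tr Q)$ with $Q=N^{-\gamma}\sum_ic_0^iw_0^iw_0^{i\top}$. Its potential is $\frac{\sigma_2}2c\,w^\top Qw\,\E\sigma''(w\cdot x)$, and $\norm Q\prec\varsigma\zeta$ by the matrix Bernstein inequality.

The second part is $N^{-\gamma}\sum_ic_0^i\phi_i$, where $|\ip{\phi_i,\phi_{i'}}|\le C(w_0^i\cdot w_0^{i'})^4$. By \eqref{Eq:Init}, the Gram matrix of the $\phi_i$ has norm $\prec1+N/d^2$. Hence $\sum_i\ip{\phi_i,\phi}^2\prec1+N/d^2$ for every atom $\phi$. Apply Hoeffding's inequality over a net of $e^{Cd\log d}$ atoms. The Hessian of this part is then $\prec\varsigma(d/N+1/d)^{1/2}\lesssim\varsigma\lambda_1$.
\end{proof}

\section{An approximate solution}\label{App:Ref}

\subsection{Motion along the feature}

For $k=2,4$, Gaussian integration by parts gives
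\[
\Psi_k:=\Psi_{H_k}=c\,m^ks_k(w),\qquad m=u\cdot w,\qquad s_k(w)=\E\sigma^{(k)}(w\cdot x).
\]
The function $s_k$ is smooth and radial, and equals $\sigma_k$ on the unit sphere. Let $\Theta_a$ be the flow of $\nabla\Psi_2$ at time $a$, acting on each neuron. Define the deterministic functions
\[
q_k(a)=\frac1{k!\,\eps}\E\,\Psi_k(\Theta_a(c_0,w_0)),\qquad k=2,4 .
\]
Write $A=e^{2\sigma_2a}$, and restrict to $0\le a\le\bar a$, where $e^{4\sigma_2\bar a}=8\eps d/\sigma_2$. The flow is
\[
\partial_ac=m^2s_2(w),\qquad \partial_aw=2cms_2(w)u+cm^2\nabla s_2(w),
\]
and $\nabla s_2(w)$ is parallel to $w$. Suppose $|m_0|\le L\zeta$. Since $\bar a\le CL$, a continuity argument gives
\begin{equation}\label{Eq:Signal}
\begin{gathered}
w_a=\varrho\,w_0+\mu u,\qquad |\mu|\prec A\zeta,\qquad |\varrho-1|+|c_a-c_0|\prec A^2\zeta^2\prec\eps,\\
m_a=(1+O(\eps))A^{c_0}m_0 .
\end{gathered}
\end{equation}
The other initial values have probability smaller than any power of $1/d$ and move by at most $CL^2$. They contribute negligibly to all expectations below. Since $\E m_0^2=1/d$ and $\E m_0^4\sim3/d^2$,
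\begin{equation}\label{Eq:q}
q_2'(a)=\frac{\E|\nabla\Psi_2|^2}{2\eps}\sim\frac{2\sigma_2^2}{\eps d}\cosh(4\sigma_2a),\qquad
q_2(a)\sim\frac{\sigma_2}{2\eps d}\sinh(4\sigma_2a),
\end{equation}
uniformly in $a$. Likewise $|q_4(a)|\le C\eps$, and $q_4(a)\sim\sigma_4A^4/(16\eps d^2)$ when $A\to\infty$.

Let $a=a(\tau)$ solve
\begin{equation}\label{Eq:ODE}
\dot a=1-q_2(a)-a/T,\qquad a(0)=0 .
\end{equation}
Here $q_2(a)$ is the learned fraction of the signal and $a/T$ is the memorized fraction. Because $q_2(\bar a)\sim2$, the solution increases to a limit $a_\infty<\bar a$, and $q_2(a_\infty)=1-a_\infty/T\to1$. By \eqref{Eq:q}, $e^{4\sigma_2a_\infty}\sim4\eps d/\sigma_2$. Therefore
\[
b_2:=a_\infty/T,\qquad b_4:=q_4(a_\infty)
\]
have the asymptotics stated in Theorem \ref{T:Main}.

While $q_2\le1/2$ we have $\dot a\ge1/3$, so this stage lasts at most $CL$. Afterwards $q_2'\ge\sigma_2$, so $\ddot a\le-\sigma_2\dot a$. Put
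\[
\tau_1=L^2,\qquad\tau_2=TL^2=\eps t_* .
\]
For $\tau\ge\tau_1$, both $\dot a$ and $a_\infty-a$ are smaller than any power of $1/d$.

\begin{lemma}\label{L:SignalOutput}
We have $\norm{g(\Theta_a\theta_0)-g_0-q_2(a)H_2-q_4(a)H_4}_\circ\lesssim\omega/T$.
\end{lemma}

\begin{proof}
All functions involved are independent of the sample and have polynomially bounded moments. So it suffices to bound the difference, up to a constant, at one Gaussian point $x$.

The function $g(\Theta_a\theta_0)-g_0$ is $\eps^{-1}$ times an average of i.i.d.\ terms, each $\prec\sqrt\eps$ by \eqref{Eq:Signal}. It therefore differs from its mean
\[
\bar g(x)=\eps^{-1}\E[c_a\sigma(w_a\cdot x)]
\]
by $\prec(\eps N)^{-1/2}=\sqrt\eps\,\varsigma\lesssim\omega/T$.

Write $w_a=m_au+\varrho_ap$, where $p$ is uniform on the unit sphere of $u^\perp$ and independent of $(c_a,m_a,\varrho_a)$. Then $\varrho_a-1\prec\eps$. Let
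\[
\varphi(z,s)=\eps^{-1}\E[c_a\sigma(m_az+\varrho_as)] .
\]
By symmetry $\E c_0=\E[c_0m_a]=0$, so Taylor's formula gives $|\partial_s\varphi|\prec1+|s|+z^2$. We can couple $p\cdot x$ with $G$ so that $|p\cdot x-G|\prec\zeta$. Hence $\bar g(x)-\E\varphi(z,G)\prec\zeta$.

The function $\E\varphi(z,G)$ is the conditional expectation of $\bar g$ given $z$. It is even, and its coefficients on $H_2$ and $H_4$ are $q_2$ and $q_4$. It differs from its Taylor polynomial of degree four by $\prec\eps^2z^6$. By \eqref{Eq:Scales}, $\zeta+\eps^2\lesssim\omega/T$.
\end{proof}

\subsection{Adding memorization}

Define
\begin{gather*}
\xi=-g_0^\circ-b_4H_4,\qquad f_\tau=\dot aH_2+e^{-\tau/T}\xi,\qquad v_\tau=\int_0^\tau f_s\,ds=aH_2+T(1-e^{-\tau/T})\xi,\\
\bar\theta_\tau=\Theta_{a(\tau)}\theta_0+Z[v_\tau].
\end{gather*}
The function $v_\tau$ is a combination of three fixed tame functions with coefficients $\lesssim1$. So Lemma \ref{L:Z} holds for $Z=Z[v_\tau]$ with $\lesssim$ in place of $\prec$. Put $A_\tau=e^{2\sigma_2a(\tau)}$ and $B_\tau=\lambda+A_\tau\zeta$. Then
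\[
A_\tau\le CA_*,\qquad B_\tau\le2\lambda A_\tau,\qquad B_\tau\le C\sqrt\eps .
\]
With $\mu$ as in \eqref{Eq:Signal}, define a linear map into $\R^d$ by
\[
\ell(V)=\sigma_2\Av[c_0\mu V_w]+\frac u2\Av\big[\mu^2(\sigma_2V_c+\sigma_4c_0\,w_0\cdot V_w)\big].
\]
It satisfies $|\ell(V)|\lesssim A_\tau\zeta\norm V$.

\begin{lemma}\label{L:Jac}
Let $\theta=\Theta_{a(\tau)}\theta_0+sZ[v_\tau]$ with $s\in[0,1]$. Uniformly in $V$,
\[
\norm{J(\theta)V-\Phi V-z\,\ell(V)\cdot x}_\circ\lesssim\zeta\norm V .
\]
\end{lemma}

\begin{proof}
We first work in $L^2$. For each neuron write $w=\varrho'w_0+\tilde w$ and $V_w=\upsilon w_0+\tilde V$, with $\tilde w,\tilde V\perp w_0$. By \eqref{Eq:Signal} and Lemma \ref{L:Z}(a),
\[
\varrho'=1+O(\eps),\qquad c=c_0+O(\eps),\qquad \tilde w=\mu u+sZ_w+O(\sqrt\eps\,\zeta).
\]
Let $\bar\sigma(t)=\E\sigma(\varrho'G+t)$, which is even. The projection $E_i$ maps the $i$-th summand of $J(\theta)V$ to
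\[
V_c\bar\sigma(\tilde w\cdot x)+c\upsilon\varrho'\bar\sigma''(\tilde w\cdot x)+c\,\bar\sigma'(\tilde w\cdot x)\,\tilde V\cdot x .
\]
By Taylor's formula, this equals a constant plus
\[
c_0\sigma_2(\mu z+sZ_w\cdot x)\,\tilde V\cdot x+\tfrac12\mu^2z^2(\sigma_2V_c+\sigma_4c_0\upsilon),
\]
up to an $L^2$ error $\lesssim(\eps^{3/2}+\sqrt\eps\lambda)|V^i|\lesssim\zeta|V^i|$.

Now average over $i$. By Lemma \ref{L:Z}(b), the matrix $\Av[c_0Z_w\tilde V^\top]$ has Frobenius norm $\lesssim\lambda\zeta\norm V$. By \eqref{Eq:Init}, replacing $\tilde V$ with $V_w$ in the term containing $\mu z$ costs at most $C\zeta\norm V$. Lemma \ref{L:Avg} and \eqref{Eq:PhiL2} now show that
\[
f=(J(\theta)-J_0)V-z\,\ell(V)\cdot x\qquad\text{satisfies}\qquad\norm{f-\ip{f,1}}_2\lesssim\zeta\norm V .
\]

Let $\Delta=\theta-\theta_0$. By \eqref{Eq:Signal} and Lemma \ref{L:Z}(a), $|\Delta^i|+|\Delta_w^i\cdot x_j|\lesssim B_\tau$ for all $i,j$. Write $J(\theta)-J_0$ as the integral of its derivative along the segment from $\theta_0$ to $\theta$. This exhibits $f-\ip{f,1}$ as a mixture of flat atoms with mass $\lesssim\sqrt\eps\norm V$. By Lemma \ref{L:Sample}(c), its empirical norm is $\lesssim(\zeta+\sqrt\eps\lambda)\norm V\lesssim\zeta\norm V$.
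\end{proof}

By Lemma \ref{L:Z}(a) and (b), $|\ell(Z)|\lesssim\sqrt\eps\lambda\zeta$. Apply Lemma \ref{L:Jac} with $V=Z$, integrate over $s$, and note that $\lambda\zeta/\eps=\omega/(\kappa T)$. Together with Lemmas \ref{L:SignalOutput} and \ref{L:Z}(c), this gives
\begin{gather}
\big\|g(\bar\theta_\tau)-g_0^\circ-q_2(a)H_2-q_4(a)H_4-S_\tau\big\|_\circ\lesssim\omega/T,\label{Eq:RefOut}\\
\norm{S_\tau-v_\tau/T}_M+\norm{S_\tau}_2\lesssim\omega/T,\label{Eq:Spike}
\end{gather}
where $S_\tau=\eps^{-1}\Phi Z[v_\tau]$.

\begin{lemma}\label{L:Defect}
Let $n=\Pi(f_*-g(\bar\theta_\tau)-f_\tau)$ and $F=\frac{d}{d\tau}\bar\theta_\tau-J(\bar\theta_\tau)^*\Pi f_\tau$. With $\vartheta=\varpi$,
\begin{equation}\label{Eq:Defect}
\begin{aligned}
\norm n_M&\lesssim\vartheta/A_*,&\norm F_\infty&\lesssim\vartheta\lambda A_\tau/A_*&&\text{for }\tau\le\tau_1,\\
\norm n_M&\lesssim\vartheta/T,&\norm F_\infty&\lesssim\vartheta\lambda/T&&\text{for }\tau_1\le\tau\le\tau_2 .
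\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Eq:ODE} and the definition of $\xi$,
\[
H_2-g_0^\circ-q_2(a)H_2-q_4(a)H_4-v_\tau/T=f_\tau+(b_4-q_4(a))H_4 .
\]
So \eqref{Eq:RefOut} and \eqref{Eq:Spike} give $\norm n_M\lesssim\omega/T+\eps1_{\{\tau<\tau_1\}}$. By \eqref{Eq:Scales}, this proves both bounds on $n$.

For each neuron, with $f=f_\tau$,
\begin{align*}
-F={}&\dot a\big[\nabla\Psi_2(\bar\theta)-\nabla\Psi_2(\Theta_a\theta_0)\big]+e^{-\tau/T}\nabla\Psi_\xi(\bar\theta)\\
&+\big[\nabla(\hat\Psi_f-\Psi_f)(\bar\theta)-\nabla(\hat\Psi_f-\Psi_f)(\theta_0)\big]-\ip{f,1}_M\nabla\hat\Psi_1(\bar\theta).
\end{align*}
The Hessian of $\Psi_2$ is within $C|m|$ of the matrix whose only nonzero block is $2cs_2(w)uu^\top$. Hence the first bracket is $\lesssim|u\cdot Z_w|+B_\tau|Z|\lesssim\lambda B_\tau$. By Lemma \ref{L:g0} and $|\nabla\Psi_4|\le C|m|^3$, the second term is $\lesssim(\zeta+\lambda_1B_\tau)/T$. By Lemma \ref{L:Sample}(b), the last two terms are $\lesssim(\dot a+1/T)\lambda B_\tau$. Thus
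\[
\norm F_\infty\lesssim\dot a\,\lambda B_\tau+(\zeta+\lambda_1B_\tau)/T .
\]
For $\tau\le\tau_1$, use $B_\tau\le2\lambda A_\tau$, $\zeta=\omega\lambda$ and $\lambda_1\le\omega$. The bound becomes $\lambda A_\tau(\lambda+\omega/T)\lesssim\varpi\lambda A_\tau/A_*$. For $\tau\ge\tau_1$, the first term is negligible and $\zeta+\lambda_1\sqrt\eps\le2\varpi\lambda$.
\end{proof}

\section{Proof of Theorem \ref{T:Main}}\label{App:Stab}

\subsection{A neighborhood of the approximate solution}

Consider the convex set
\[
\CB_\tau=\big\{\theta:\ \norm{\theta-\bar\theta_\tau}\le\eta\lambda,\quad\norm{\theta-\bar\theta_\tau}_\infty\le\eta,\quad\norm{\theta-\bar\theta_\tau}_X\le\eta\big\}.
\]

\begin{lemma}\label{L:Tube}
W.o.p., for all $\tau\le\tau_2$ and $\theta\in\CB_\tau$:
\begin{enumerate}
\item[(a)] $\norm{J(\theta)-J(\bar\theta_\tau)}\lesssim\eta\lambda$ and $\norm{\Pi J(\theta)}\lesssim B_\tau$;
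\item[(b)] $\norm{J(\theta)^*r}^2\ge\frac12\kappa\lambda^2\norm r_M^2$ whenever $r=\Pi r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\delta=\theta-\bar\theta_\tau$,
\[
|(J(\theta)-J(\bar\theta_\tau))V|\le C\Av\big[(|\delta_c|+|\delta_w\cdot x|)(|V_c|+|V_w\cdot x|)\big].
\]
Split according to whether $|V_w^i\cdot x|\le L|V^i|$. By the Cauchy--Schwarz inequality and Lemma \ref{L:Sample}(a), the empirical norm is at most $C(L\norm\delta+\lambda\norm\delta_X)\norm V$. The second claim then follows from Lemmas \ref{L:Gram} and \ref{L:Jac} and from \eqref{Eq:Tangent}.

(b) Let $\norm r_M=1$, $U=\Phi^*r=J_0^*r$ and $e=\ip{r,zx}_M\in\R^d$. By Lemma \ref{L:Jac},
\[
\norm{J(\bar\theta_\tau)^*r-U-\ell^*e}\lesssim\zeta .
\]
Let $\bar\mu^2=\Av\mu^2$. The definition of $\ell$ gives $\norm{\ell^*e}\ge\sigma_2\bar\mu|e|/2$.

The first term of $\ell(U)$ is $\sigma_2\ip{r,x\Av[\mu\sigma'(w_0\cdot x)]}_M$. The average inside is centered, $C\zeta\bar\mu$-Lipschitz and independent of the sample. So it is $\prec\zeta\bar\mu$ at all sample points. The second term of $\ell(U)$ is $\lesssim\sqrt\eps\,\bar\mu\lambda$. Hence $|\ell(U)|\lesssim\zeta\bar\mu$, and
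\[
\norm{U+\ell^*e}^2\ge\norm U^2-O(\zeta)\,\bar\mu|e|+\tfrac14\sigma_2^2\bar\mu^2|e|^2\ge\norm U^2-O(\zeta^2).
\]
By Lemma \ref{L:Gram}, the right side is $(1-o(1))\kappa\lambda^2$. Part (a) completes the proof.
\end{proof}

\subsection{Stability}

We say that a path of residuals $r_\tau$ is \emph{admissible} if
\begin{equation}\label{Eq:Adm}
\norm{\nabla^2\hat\Psi_{r_\tau}}\le2\sigma_2\dot a(\tau)+k(\tau),\qquad\int k\,d\tau\lesssim\eta,
\end{equation}
at all points within distance $\eta$ of some $\bar\theta_\tau^i$. At such points $\norm{\nabla^2\Psi_2}\le2\sigma_2+C\eta$ and $\norm{\nabla^2\Psi_4}\le C\eta^2$. By Lemmas \ref{L:Sample}(b) and \ref{L:g0}, the path $\Pi f_\tau$ is therefore admissible on $[0,\tau_2]$, with $k\lesssim\eta(\dot a+1/T)$.

\begin{lemma}\label{L:Stab}
Let $\theta_\tau,\theta'_\tau\in\CB_\tau$, $0\le\tau\le\tau_e\le\tau_2$, be two paths starting at $\theta_0$. Suppose that
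\[
\dot\theta=J(\theta)^*r+F,\qquad\dot\theta'=J(\theta')^*r',\qquad \rho:=r'-r=n-\Pi(g(\theta')-g(\theta)),
\]
where $r=\Pi r$ and $r'=\Pi r'$. Suppose also that $r$ is admissible and that \eqref{Eq:Defect} holds for some $\vartheta>0$. Then $\delta=\theta'-\theta$ satisfies, on $[0,\tau_e]$,
\[
\norm\delta\lesssim\vartheta\lambda,\qquad\norm\delta_\infty\lesssim\vartheta,\qquad\int_0^{\tau_e}\norm\rho_M\,d\tau\lesssim\vartheta .
\]
\end{lemma}

\begin{proof}
For each neuron,
\[
\dot\delta^i=\nabla\hat\Psi_r(\theta'^i)-\nabla\hat\Psi_r(\theta^i)+\nabla\hat\Psi_\rho(\theta'^i)-F^i .
\]
Consequently
\begin{equation}\label{Eq:Sup}
\frac d{d\tau}|\delta^i|\le(2\sigma_2\dot a+k)|\delta^i|+C\norm\rho_M+\norm F_\infty .
\end{equation}
Let $P=\Pi J(\theta')\delta$. By Lemma \ref{L:Tube}(a),
\begin{equation}\label{Eq:rho}
\rho=n+\eps^{-1}(R-P),\qquad\norm R_M\lesssim\eta\lambda\norm\delta,\qquad\norm P_M\lesssim B_\tau\norm\delta .
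\end{equation}
The term $\nabla\hat\Psi_\rho$ contributes $\ip{\rho,P}_M$ to $\frac12\frac d{d\tau}\norm\delta^2$, and
\[
\ip{\rho,P}_M\le\ip{n,P}_M+\frac{\norm R_M^2-\norm P_M^2}{2\eps}.
\]
Since $\norm R_M^2/\eps\lesssim\eta^2\norm\delta^2/T$, we may absorb this term into $k$. We obtain
\begin{equation}\label{Eq:Energy}
\frac12\frac d{d\tau}\norm\delta^2+\frac{\norm P_M^2}{2\eps}\le(2\sigma_2\dot a+k)\norm\delta^2+\norm n_M\norm P_M+\norm F_\infty\norm\delta .
\end{equation}
The integrating factor satisfies $\exp\int_s^\tau(2\sigma_2\dot a+k)\le2A_\tau/A_s$.

\emph{Case 1: $\tau\le\tau_1$.} Use $\norm P_M\lesssim\lambda A_\tau\norm\delta$ in \eqref{Eq:Energy}. The forcing in the resulting inequality for $\norm\delta$ is $\lesssim\vartheta\lambda A_\tau/A_*$. As $\tau_1=L^2$, Gr\"onwall's inequality gives $\norm{\delta_\tau}\lesssim\vartheta\lambda A_\tau/A_*$. Next, \eqref{Eq:rho} with $B_\tau\le C\sqrt\eps$ and $\lambda\le\sqrt\eps$ gives $\norm\rho_M\lesssim\vartheta A_\tau/A_*$. Then \eqref{Eq:Sup} gives $\norm\delta_\infty\lesssim\vartheta A_\tau/A_*$.

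\emph{Case 2: $\tau\ge\tau_1$.} The integrating factor is now bounded. In \eqref{Eq:Energy} use
\[
\norm n_M\norm P_M\le\eps\norm n_M^2+\frac{\norm P_M^2}{4\eps}.
\]
Over $[\tau_1,\tau_e]$ we have $\int\eps\norm n_M^2\lesssim\vartheta^2\lambda^2$ and $\int\norm F_\infty\lesssim\vartheta\lambda$. Hence
\[
\norm\delta^2+\eps^{-1}\int\norm P_M^2\lesssim\vartheta^2\lambda^2 .
\]
By \eqref{Eq:rho} and the Cauchy--Schwarz inequality,
\[
\int\norm\rho_M\lesssim\vartheta+\sqrt{T/\eps}\,\vartheta\lambda+(T/\eps)\,\eta\vartheta\lambda^2\lesssim\vartheta .
\]
Finally \eqref{Eq:Sup} gives $\norm\delta_\infty\lesssim\vartheta$.
\end{proof}

\subsection{The flow stays in the neighborhood}

Lemma \ref{L:Stab} improves two of the three bounds that define $\CB_\tau$. To improve the third, we leave out one sample at a time.

Let $\theta^{(j)}$ be the flow with the $j$-th term deleted from \eqref{Eq:GF}, and let $h^{(j)}$ be its predictor. Both are independent of $x_j$. Let $r^{(j)}$ be its residual, set to zero at $x_j$. Then $\dot\theta^{(j)}=J(\theta^{(j)})^*r^{(j)}$ and
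\[
r^{(j)}=\Pi(f_*-g(\theta^{(j)}))-e_j\,\Pi1_{\{x_j\}},\qquad e_j=y_j-h^{(j)}(x_j).
\]
Let $\tau_e$ be the first time that $\theta$ or some $\theta^{(j)}$ reaches the boundary of $\CB_\tau$, or $\tau_2$ if this is earlier. We work on $[0,\tau_e]$.

\emph{Step 1.} Apply Lemma \ref{L:Stab} to the pair $(\bar\theta,\theta)$, using Lemma \ref{L:Defect}. With $\rho=r-\Pi f_\tau$, this gives
\begin{equation}\label{Eq:Track}
\norm{\theta-\bar\theta}\lesssim\varpi\lambda,\qquad\norm{\theta-\bar\theta}_\infty\lesssim\varpi,\qquad\int\norm\rho_M\lesssim\varpi .
\end{equation}

\emph{Step 2.} We show that the true residual $r$ is admissible. For $\theta\in\CB_\tau$ and $\Delta=\theta-\theta_0$,
\begin{equation}\label{Eq:Point}
|g(\theta)(x_j)-g_0(x_j)|\le C\eps^{-1}\Big(\norm\Delta+\big(\Av(\Delta_w\cdot x_j)^2\big)^{1/2}\Big).
\end{equation}
Hence $\max_j|\rho(x_j)|\lesssim\eta/\eps$. By Lemma \ref{L:Sample}(a),
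\[
\norm{\nabla^2\hat\Psi_\rho}\le CL^2\norm\rho_M+C\lambda^2\max_j|\rho(x_j)|\lesssim\norm\rho_M+\eta/T .
\]
By \eqref{Eq:Track}, the integral of this bound is $\lesssim\eta$. Since $\Pi f_\tau$ is admissible, so is $r$.

\emph{Step 3.} The displacement $\Delta=\theta^{(j)}-\theta_0$ is independent of $x_j$. Therefore
\[
\big(\Av(\Delta_w\cdot x_j)^2\big)^{1/2}\prec\norm\Delta+1/d
\]
on all of $[0,\tau_2]$. On $[0,\tau_e]$ the right side is $\lesssim\sqrt\eps$. The intercept of $h^{(j)}$ is $\lesssim1+\norm\Delta/\eps$. With \eqref{Eq:Point}, we get $|e_j|\lesssim\eps^{-1/2}$.

Apply Lemma \ref{L:Stab} to the pair $(\theta,\theta^{(j)})$, with $F=0$ and $n=-e_j\Pi1_{\{x_j\}}$. Here $\norm n_M\lesssim\eps^{-1/2}\lambda\zeta$. Thus \eqref{Eq:Defect} holds with
\[
\vartheta=\lambda+\sqrt\eps\,\omega=\omega(\lambda_1+\sqrt\eps)\le2\omega\varpi .
\]
It follows that $\norm{\theta^{(j)}-\theta}\lesssim\varpi\zeta$ and $\norm{\theta^{(j)}-\theta}_\infty\lesssim\varpi$. Since $\norm\cdot_X\le2\sqrt d\,\norm\cdot$, also $\norm{\theta^{(j)}-\theta}_X\lesssim\varpi$.

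Comparing $\theta$ with $\theta^{(j)}$ at the point $x_j$, for each $j$, gives $\norm{\theta-\theta_0}_X\lesssim\sqrt\eps+\varpi$. Since $\norm{\bar\theta-\theta_0}_X\lesssim\sqrt\eps$, we conclude that $\norm{\theta-\bar\theta}_X\lesssim\varpi$.

At time $\tau_e$, all $M+1$ flows therefore satisfy the bounds defining $\CB_\tau$ with $\eta/2$ in place of $\eta$. Hence $\tau_e=\tau_2$ w.o.p.

\subsection{Convergence and identification of the limit}

By \eqref{Eq:Flow} and Lemma \ref{L:Tube}(b), $\frac d{d\tau}\norm r_M^2\le-\norm r_M^2/T$ on $[0,\tau_2]$. So $\norm{r_{\tau_2}}_M^2\prec e^{-L^2}$. For $\tau\ge\tau_2$, as long as $\theta_\tau\in\CB_{\tau_2}$,
\[
\frac d{d\tau}\norm r_M\le-\frac{\sqrt\kappa\,\lambda}{2\eps}\norm{\dot\theta}.
\]
The length of the remaining path is thus smaller than any power of $1/d$. Our three norms are equivalent up to polynomial factors. Hence the path never leaves $\CB_{\tau_2}$. It converges, and $r_\tau\to0$.

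Let $\tau\in[\tau_2,\infty]$, $\bar\theta=\bar\theta_{\tau_2}$ and $\delta=\theta_\tau-\bar\theta$. Then $\norm\delta\lesssim\varpi\lambda$. The function
\[
\eps\big(g(\theta_\tau)-g(\bar\theta)\big)-J(\bar\theta)\delta
\]
has $L^2$ norm at most $C\norm\delta^2$. By Lemma \ref{L:Tube}(a), its empirical norm is $\lesssim\eta\lambda\norm\delta$. Put $e=\ell(\delta)/\eps$. Lemmas \ref{L:Gram} and \ref{L:Jac} and \eqref{Eq:PhiL2} give
\[
\norm{g(\theta_\tau)-g(\bar\theta)-z\,e\cdot x}_\circ\lesssim\eps^{-1}\lambda\norm\delta\lesssim\varpi/T .
\]
Both $\theta_\tau$ and, by Lemma \ref{L:Defect}, $\bar\theta$ have centered training residuals of norm $\lesssim\varpi/T$. So \eqref{Eq:Tangent} forces $|e|\lesssim\varpi/T$, and therefore $\norm{g(\theta_\tau)-g(\bar\theta)}_\circ\lesssim\varpi/T$.

Now use \eqref{Eq:RefOut}, $f_*=1+H_2$ and $1-q_2(a_\infty)=b_2$. For some constant $k$, the predictor $h$ at time $\tau$ satisfies
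\[
h-f_*=k+g_0^\circ-b_2H_2+b_4H_4+S_{\tau_2}+\mathcal R,\qquad\norm{\mathcal R}_2+\norm{\mathcal R}_M\lesssim\varpi/T .
\]
The left side has empirical mean zero. Tame functions of mean zero have empirical mean $\prec M^{-1/2}\lesssim\omega/T$. With \eqref{Eq:Spike}, this shows $|k|\lesssim\varpi/T$. Also $\norm{S_{\tau_2}}_2\lesssim\omega/T$ by \eqref{Eq:Spike}. Since $b_2\ge1/T$, we have proved \eqref{Eq:Expansion}. \qed

\section{Proofs of Proposition \ref{P:Lower} and of the corollaries}\label{App:Rest}

\begin{proof}[Proof of Corollary \ref{C:Risk}]
Since $\sigma$ is even, distinct centered neurons have inner product at most $C(w_0^i\cdot w_0^{i'})^2\prec1/d$ in absolute value. Concentration of linear and quadratic forms in the signs $c_0^i$ gives
\[
\norm{g_0^\circ}_2^2-\mathsf V\prec\varsigma^2/d,\qquad\ip{g_0^\circ,H_k}\prec\varsigma/d\quad(k=2,4).
\]
The functions $H_2$ and $H_4$ are orthogonal, with squared norms $2$ and $24$, and $2b_2^2+24b_4^2\sim\mathsf B$. So \eqref{Eq:Expansion} gives the first claim.

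By \eqref{Eq:Apriori} and the boundedness of $\sigma$, the moments of $\norm{h_{t_*}}_2$ are polynomially bounded. Hence the event on which \eqref{Eq:Expansion} fails is negligible in expectation. The second claim follows from $\E g_0^\circ=0$ and $\E\norm{g_0^\circ}_2^2=\mathsf V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Lower}]
The last two bounds in \eqref{Eq:Init} hold for any polynomial $N$, and $\norm{r_0}_M\prec1$. Let $\Delta$ be the displacement at time $t_*$. By \eqref{Eq:Apriori}, $\norm\Delta\prec\eps\sqrt{t_*}$.

1. Here $\norm\Delta=o(1)$. Since $\sigma$ is not a polynomial, there is $k>4\nu+4$ with $\sigma_k\ne0$, and $k$ is even. With $\mathrm{He}_k$ the monic Hermite polynomial, put
\[
p(x)=\sum_ic_0^i\,\mathrm{He}_k(w_0^i\cdot x).
\]
By \eqref{Eq:Init}, the Gram matrix of the tensors $(w_0^i)^{\otimes k/2}$ is $I+o(1)$ in operator norm, and likewise for the power $k$. Thus $\norm p_2^2\sim k!N$ and $\sum_i(w\cdot w_0^i)^k\le2|w|^k$. We have
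\[
\Psi_p(c,w)=c\,s_k(w)\sum_ic_0^i(w\cdot w_0^i)^k,\qquad|s_k(w)|\,|w|^k\le\sqrt{k!}\,\sup|\sigma| .
\]
A homogeneous polynomial of degree $k$ that is bounded by $2$ on the unit ball has gradient bounded there by a constant depending only on $k$. Treating $|\Delta^i|\le1$ and $|\Delta^i|>1$ separately, we obtain
\[
|\Psi_p(\theta^i)-\Psi_p(\theta_0^i)|\le C|\Delta^i|,\qquad\Psi_p(\theta_0^i)=\sigma_k+o(1).
\]
The function $p$ is orthogonal to $f_*$ and to constants. Hence $\ip{h_{t_*}-f_*,p}=\eps^{-1}(\sigma_k+o(1))$. The Cauchy--Schwarz inequality gives
\[
\CE_{t_*}\ge(\sigma_k^2/k!-o(1))N^{1-2\gamma}.
\]

2. We have $|\Psi_2(\theta^i)-\Psi_2(\theta_0^i)|\le C(L\zeta|\Delta^i|+|\Delta^i|^2)$. Therefore
\[
\ip{h_{t_*},H_2}\prec\varsigma+\zeta\sqrt{t_*}+\eps t_* .
\]
For $\alpha>\beta$ the right side is at most a negative power of $d$. Since $\ip{f_*,H_2}=\norm{H_2}_2^2=2$, the claim follows.
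\end{proof}

\begin{proof}[Proof of Corollaries \ref{C:Width} and \ref{C:Gamma}]
Under Assumption \ref{A2}, Corollary \ref{C:Risk} gives $\CE_t=d^{-\mathfrak e+o(1)}$ for $t\ge t_*$, where
\[
\mathfrak e=\min\{\nu-2\alpha,\ 2\beta-2\alpha,\ 2\alpha\}.
\]

Fix $\gamma\in(1/2,3/4)$. If $\nu\ge2\beta$, then $\alpha>\beta/2$. If also $\alpha<\beta$, then Assumption \ref{A2} holds and $\mathfrak e=2\beta-2\nu(1-\gamma)$. This is strictly decreasing in $\nu$ and equals $\beta(4\gamma-2)$ at $\nu=2\beta$. The cases $\nu<2\beta$ and $\alpha>\beta$ follow from Proposition \ref{P:Lower}. For $\nu=2\beta$ the distortion bias is negligible and $\log(\eps d)\sim(1-\alpha)\log d$. Minimizing the sum of the other two terms over $N$ gives the stated width.

Now fix $\nu\ge2\beta$. Assumption \ref{A2} holds for $\beta/2\le\alpha<\beta$, and also for $\alpha$ slightly below $\beta/2$. On this range $\mathfrak e=\min\{2\beta-2\alpha,2\alpha\}$. The two expressions cross at $\alpha=\beta/2$, that is, at $\gamma=\gamma_*$.
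\end{proof}

\end{document}
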